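# The Bandwidth Cost of Quadratic Dwell-Time Certificates for Switching $\mathcal L_1$ Reference Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of $\mathcal L_1$ adaptive control with a switching reference system rest on a dwell-time test made of linear matrix inequalities (LMIs). This paper determines how much filter bandwidth the test costs. The plants have $m$ inputs, nominal modes with a common quadratic Lyapunov function, and a strictly row diagonally dominant input gain. The gain may change at each switch, so the test compares Lyapunov matrices across gain values. For every such plant and every dwell time $\tau\le1$, some filter with crossover frequency $O(\tau^{-2m})$ passes the test. For each $m$, there is a two-mode plant on which every time-invariant $\mathcal L_1$ filter that passes, whatever its order, has crossover frequency above $\tau^{-2m}-1$ when $\tau\le1/2$. On the same plant, the least crossover frequency that actually gives stability is of order $1/\tau$. For a benchmark with gain error at most $\delta<1$ in the row-sum norm, the exponent required by the test is $\sqrt m\,\ln\frac{1-\delta/2}{1-\delta}$, up to an additive term bounded in terms of $\delta$ alone.

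**Keywords:** Adaptive control, switching systems, dwell time, linear matrix inequalities, performance limitations.

## 1. Introduction

A flight control law has to remain stable while its design model changes with the flight condition. It also has to tolerate delays in computation and actuation. In $\mathcal L_1$ adaptive control (Hovakimyan and Cao, 2010), the low-pass filter sets the balance between these two demands. A faster filter cancels more uncertainty but leaves a smaller delay margin. It therefore matters how fast a stability certificate forces the filter to be.

Snyder, Zhao and Hovakimyan (2021a), referred to below as SZH, extended $\mathcal L_1$ control to switching reference systems. Their performance theorem assumes that the reference system passes the multiple Lyapunov function test of Hespanha and Morse (1999) with quadratic functions. The test is retained in the Learn-to-Fly design of Snyder, Zhao and Hovakimyan (2021b). Both papers argue that a sufficiently fast filter stabilizes the reference system, without quantifying the speed.

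Quadratic functions are known to be conservative. Dayawansa and Martin (1999) and Olshevsky and Tsitsiklis (2008) give stable families with no common quadratic Lyapunov function, and Ahmadi and Jungers (2016) bound the complexity of richer certificates from below. Della Rossa and Tanwani (2024) prove a converse average-dwell-time theorem using general norms, and Hafstein and Tanwani (2023) compute piecewise linear certificates. Rejeb et al. (2018) give sufficient dwell times for systems with two time scales. These works analyze given systems. In the $\mathcal L_1$ setting the designer may add any number of filter states in order to pass the test, and we know of no earlier lower bound that covers this freedom.

This paper gives such a bound, together with a matching design. Assume a common quadratic Lyapunov function for the nominal modes and a switching, strictly row diagonally dominant gain. As the dwell time $\tau$ tends to zero, the worst-case crossover frequency required by the test has order $\tau^{-2m}$, while stability requires order $\tau^{-1}$ (Theorem 10). For a benchmark with a fixed gain error, the exponent grows like $\sqrt m$, and we find its coefficient (Theorem 11). The lower bounds concern the test in Definition 2. They do not cover tests that use the flow or a clock, such as those of Geromel and Colaneri (2006) and Allerhand and Shaked (2011).

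## 2. Motivating Examples

Three examples explain the formulation and the exponents.

*Changes in Control Effectiveness*

With a first-order filter of gain $k$, the variable $x+B_pu/k$ obeys nearly nominal dynamics. It jumps by $O(1/k)$ when $B_p$ switches. A quadratic function that weights $\|u\|^2$ by $1/k$ can change by a relative amount $k^{-1/2}$ at this jump. This suggests that the test needs $k\sim\tau^{-2}$ even with one input.

*Changes in Cross-Coupling*

The systems $\dot u=-\omega u$ with $\|\omega-\mathbb I\|_\infty\le\delta<1$ all decrease the maximum norm. A common quadratic Lyapunov function, averaged over signed permutations, would become $u^\top u$, which fails once $\delta(1+\sqrt m)\ge2$. A filter can avoid this obstruction by spreading its action over several time scales. We will show that consecutive scales must be separated by a factor of order $\tau^{-2}$.

*Changes in Input Gain*

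Lemma 4 of SZH is printed with the same $\omega$ in the Lyapunov matrices of both modes. This is not sufficient when the gain switches, as their plant model allows. Take two identical stable scalar modes, no state uncertainty, $\omega\in[\frac12,\frac32]$ and $D_0(s)=1/(s+\epsilon)$. The comparison at equal $\omega$ holds with $\mu=1$, and the filter obeys $\ddot u+\epsilon\dot u+\omega_pu=0$. For $\epsilon=0$, alternating the extreme gains after each quarter period gives a monodromy eigenvalue $-\sqrt3$. The instability persists for small $\epsilon>0$. We therefore compare the matrices across gains. Remark 12 treats the printed version.

In what follows, $\|\cdot\|$ is the Euclidean norm, $\|x\|_P^2=x^\top Px$, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\|\cdot\|_\infty$ denotes the maximum norm of a vector or the induced row-sum norm of a matrix. The coordinate vectors are $e_j$, and $\mathrm i=\sqrt{-1}$. We repeatedly use the fact that

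$$
\Delta a=b\ \text{ for some }\|\Delta\|_\infty\le\delta
\quad\Longleftrightarrow\quad \|b\|_\infty\le\delta\|a\|_\infty. \tag{1}
$$

## 3. Bandwidth Limits for Switching Reference Systems

### 3.1 Problem Formulation

A *filter* is a real, rational, proper and stable $m\times m$ matrix $D_0(s)$, with minimal realization $(A_f,B_f,C_f,D_f)$. Write

$$
L(s)=\frac{D_0(s)}s=H(s\mathbb I-F)^{-1}G,\quad
F=\begin{bmatrix}A_f&0\\C_f&0\end{bmatrix},\quad
G=\begin{bmatrix}B_f\\D_f\end{bmatrix},\quad
H=\begin{bmatrix}0&\mathbb I\end{bmatrix}.
$$

Without the command and the additive disturbance, the reference system of SZH is

$$
\dot x=A_px+B_p\eta,\qquad \dot z=Fz-G\eta,\qquad u=Hz,\qquad
\eta=\omega_pu+\theta_p^\top(t)x. \tag{2}
$$

Here $p$ is the switching signal, $\omega_i\in\Omega$ is constant in mode $i$, and $\theta_i(t)\in\Theta$ is Lipschitz with an unknown constant. The system matrix of mode $i$ is

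$$
\bar A_i(\theta,\omega)=\begin{bmatrix}A_i+B_i\theta^\top&B_i\omega H\\-G\theta^\top&F_\omega\end{bmatrix},
\qquad F_\omega=F-G\omega H .
$$

**Assumption 1.** The pairs $(A_i,B_i)$ form a compact set, and each $B_i$ has full column rank. The sets $\Theta\ni0$ and $\Omega\ni\mathbb I$ are compact convex polytopes. There are $\alpha,\lambda_0>0$ and $P\ge\mathbb I$ such that, for all $\omega\in\Omega$ and all $i,j$,

$$
\omega_{jj}-\sum_{l\ne j}|\omega_{jl}|\ge\alpha,\qquad A_i^\top P+PA_i\le-\lambda_0P .
$$

**Definition 2.** A filter is *certified* for dwell time $\tau$ if there are $\bar P_i(\omega)>0$, $\lambda>0$ and $\mu\ge1$ such that

$$
\begin{gathered}
\bar A_i(\theta,\omega)^\top\bar P_i(\omega)+\bar P_i(\omega)\bar A_i(\theta,\omega)\le-\lambda\bar P_i(\omega),\\
\bar P_i(\omega)\le\mu\bar P_j(\omega'),\qquad \ln\mu<\lambda\tau,
\end{gathered}\tag{3}
$$

for all modes $i,j$, all $\theta\in\Theta$ and all $\omega,\omega'\in\Omega$. It is *stabilizing* for $\tau$ if (2) is exponentially stable for all admissible uncertainties and all signals with dwell time $\tau$.

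We measure bandwidth by the crossover frequency

$$
\nu_c=\sup\{\nu>0:\ \det(\mathbb I+L(\mathrm i\nu)\Lambda)=0\text{ for some diagonal unitary }\Lambda\},
$$

with $\sup\emptyset=0$. For $m=1$ this is the highest gain crossover. In general, $\nu_c\le\sup\{\nu:\|L(\mathrm i\nu)\|\ge1\}$. At any frequency $\nu$ in the defining set, suitable channel delays below $2\pi/\nu$ make the nominal filter loop oscillate. The delay margin of this loop is thus at most $2\pi/\nu_c$.

Let $\nu_{\rm LMI}(\tau)$ and $\nu_{\rm stab}(\tau)$ be the infima of $\nu_c$ over certified and stabilizing filters, respectively.

The lower bounds use the benchmark $\Sigma(m,\delta)$, $0<\delta<1$, which has $m$ states and satisfies Assumption 1:

$$
\begin{gathered}
A_1=A_2=-\mathbb I,\qquad B_1=\mathbb I,\qquad B_2=3\mathbb I,\\
\Omega=\{\mathbb I+\Delta:\|\Delta\|_\infty\le\delta\},\qquad
\Theta=\{\theta:\|\theta^\top\|_\infty\le\ell\},\qquad \ell=\frac7{1-\delta}.
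\end{gathered}
$$

### 3.2 Filter Architectures

Assumption 1 holds throughout this subsection. Implied constants are independent of $k,\tau,i,\theta$ and $\omega$.

**Proposition 3.** There is $\beta>0$ such that $D_0=k\mathbb I$, with $k=\beta/\tau$, is stabilizing for every $\tau\in(0,1]$.

*Proof.* Here $\dot u=-k\eta$. Choose $\ell_0>0$ with $\|\theta^\top x\|_\infty\le\ell_0\|x\|$ on $\Theta$, and set

$$
\gamma=\frac\alpha{4\ell_0},\qquad \xi_i=x+\frac{B_iu}k,\qquad V_i=\max\{\|\xi_i\|_P,\ \gamma\|u\|_\infty\}.
$$

In mode $i$, with $D^+$ the upper Dini derivative,

$$
\dot\xi_i=A_i\xi_i-A_iB_iu/k,\qquad D^+\|u\|_\infty\le-k\alpha\|u\|_\infty+k\ell_0\|x\|.
$$

Let $k$ be large. If the second term attains the maximum in $V_i$, then $\|x\|\le2\gamma\|u\|_\infty$, and that term decays at rate at least $k\alpha/2$. If the first term attains it, that term decays at rate at least $\lambda_0/2-O(1/k)$. Hence $D^+V_i\le-\lambda_0V_i/4$. At a switch, $V_j\le(1+O(1/k))V_i$. For large $\beta$, the decay over one dwell time outweighs the jump. $\square$

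**Remark 4.** This filter also suffices for the adaptive controller of SZH, with $P$ used in the adaptation laws. Let $e$ be the difference between the adaptive and reference values of $(x,z)$, and let $\tilde x$ be the prediction error. Between switches,

$$
\dot e=\bar A_pe+\bar EB_p^\dagger(\dot{\tilde x}-A_p\tilde x),\qquad \bar E=-[0\ \ G^\top]^\top .
$$

The variable $e-\bar EB_p^\dagger\tilde x$ therefore obeys the stable reference dynamics, driven by an input and by reset jumps that are both bounded by a multiple of $\|\tilde x\|_{\mathcal L_\infty}$. The dwell time separates the jumps, so $\|e\|_{\mathcal L_\infty}$ is at most a multiple of $\|\tilde x\|_{\mathcal L_\infty}$. Lemma 7 of SZH bounds the latter by $O(\Gamma^{-1/2})$, where $\Gamma$ is the adaptation gain. Its proof uses (3) only through the nominal Lyapunov inequality.

To pass (3), we use widely separated gains, an idea that goes back to Fisher and Fuller (1958).

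**Lemma 5.** Let $K=\operatorname{diag}(k\mathbb I,k^2\mathbb I,\dots,k^N\mathbb I)$. Suppose that, in suitable filter coordinates,

$$
\dot z=-Kg,\qquad g=W(\omega)z+E\theta^\top x,\qquad \eta=E'g,
$$

with $W,E,E'$ independent of $k$. Suppose also that $W=UD\tilde U^\top$, where $U$ and $\tilde U$ are block unit upper triangular, $D+D^\top>0$, and the factors are continuous on $\Omega$. Then there is $\beta>0$ such that $k=\beta/\tau^2$ gives a certified filter for every $\tau\in(0,1]$.

*Proof.* The matrix $Z=\tilde UU^{-1}$ is block unit upper triangular, and $ZW=\tilde UD\tilde U^\top$ has a uniformly positive definite symmetric part. Define a symmetric matrix $Q(\omega)$ by $Q_{ab}=Z_{ab}/k^b$ for $a\le b$. Then

$$
QK=Z+O(1/k),\qquad K^{1/2}QK^{1/2}=\mathbb I+O(k^{-1/2}). \tag{4}
$$

For large $k$, there are consequently constants $\beta_1,\beta_2>0$ with

$$
\tfrac d{dt}z^\top Qz=-2z^\top QKg\le-\beta_1\|z\|^2+\beta_2\|x\|^2 .
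$$

The variable $\xi=x+B_iE'K^{-1}z$ satisfies $\dot\xi=A_ix=A_i\xi+O(\|z\|/k)$. Put $\gamma=\lambda_0/(8\beta_2)$ and $V_{i,\omega}=\xi^\top P\xi+\gamma z^\top Qz$. For large $k$, completing the square gives

$$
\dot V_{i,\omega}\le-\tfrac{\lambda_0}2\xi^\top P\xi-\tfrac{\gamma\beta_1}2\|z\|^2\le-\tfrac{\lambda_0}2V_{i,\omega},
$$

where the last step uses $z^\top Qz\le2\|z\|^2/k$. By (4) and $\|K^{-1}z\|\le k^{-1/2}\|K^{-1/2}z\|$,

$$
V_{i,\omega}=\big(1+O(k^{-1/2})\big)\big(x^\top Px+\gamma z^\top K^{-1}z\big).
$$

Thus (3) holds with $\lambda=\lambda_0/2$ and $\ln\mu=O(k^{-1/2})$, once $\beta$ is large. $\square$

### 3.3 Analysis of the LMI Test

Fix a filter certified for $\Sigma(m,\delta)$ and $\tau$. Each $\bar A_i(0,\omega)$ is block triangular and has the eigenvalue $-1$. Hence $\lambda\le2$, and every $F_\omega$ is Hurwitz. Define

$$
R(s)=(s\mathbb I-F_{\mathbb I})^{-1},\qquad C(s)=HR(s)G=(\mathbb I+L(s))^{-1}L(s).
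$$

Since $F_{\mathbb I}H^\top=-G$, we have $C(0)=\mathbb I$, so $G$ is injective. The identity

$$
\det(s\mathbb I-F_{\mathbb I+\Delta})=\det(s\mathbb I-F_{\mathbb I})\det(\mathbb I+\Delta C(s))
$$

gives

$$
\det(\mathbb I+\Delta C(s))\ne0\quad\text{for }\operatorname{Re}s\ge0,\ \|\Delta\|_\infty\le\delta. \tag{5}
$$

By (1), it follows that $\|C(s)\|_\infty<1/\delta$ for real $s\ge0$.

We sample $C$ at the real points

$$
s_r=\tfrac\lambda2\big(\coth^{2r}(\lambda\tau/2)-1\big),\qquad r=0,1,2,\dots
$$

Since $\coth t\ge1/t$ and $\lambda\le2$,

$$
s_0=0,\qquad s_r\ge\tau^{-2r}-1. \tag{6}
$$

The plan is to show that $C(s_1)$ is still close to $\mathbb I$, and that each further step can switch off the filter in at most one direction. The first lemma replaces the family of Lyapunov matrices by a single matrix on each step. It is a variant of Wielandt's inequality on the distortion of angles.

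**Lemma 6.** Suppose $M^\top P_M+P_MM\le-\lambda P_M$ and $0<\mu^{-1}P_*\le P_M\le\mu P_*$. Then, for all $r$ and all $y\ne0$,

$$
\big((s_r\mathbb I-M)y\big)^\top P_*\big((s_{r+1}\mathbb I-M)y\big)>0 .
$$

*Proof.* Put $a=s_r+\lambda/2$, $b=s_{r+1}+\lambda/2$ and $w=-(M+\frac\lambda2\mathbb I)y$, so that $y^\top P_Mw\ge0$. The two vectors in the statement are $ay+w$ and $by+w$. Let

$$
f_\pm=\sqrt a\,(by+w)\pm\sqrt b\,(ay+w)=(\sqrt b\pm\sqrt a)(\sqrt{ab}\,y\pm w).
$$

Then $f_+\ne0$. Since $(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)=e^{-\lambda\tau}$, we have $\|f_-\|_{P_M}\le e^{-\lambda\tau}\|f_+\|_{P_M}$. Therefore

$$
\|f_-\|_{P_*}\le\mu e^{-\lambda\tau}\|f_+\|_{P_*}<\|f_+\|_{P_*}.
$$

The difference of the squared norms is $4\sqrt{ab}$ times the required inner product. $\square$

The next lemma removes the filter order from the problem.

**Lemma 7.** Let $C=C(s_r)$ and $C'=C(s_{r+1})$. There is a real $m\times m$ matrix $\Pi$ such that

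$$
v\ne0,\quad\|v'-v\|_\infty\le\delta\|Cv-C'v'\|_\infty
\quad\Longrightarrow\quad v^\top\Pi v'>0. \tag{7}
$$

*Proof.* Let $Q_\omega^{-1}$ be the lower right block of $\bar P_1(\omega)^{-1}$. Multiply the first inequality in (3), at $\theta=0$, by $\bar P_1(\omega)^{-1}$ on both sides and take the lower right block. As in the Schur complement step of SZH, this gives

$$
F_\omega^\top Q_\omega+Q_\omega F_\omega\le-\lambda Q_\omega .
$$

The comparison in (3) gives $\mu^{-1}Q_{\mathbb I}\le Q_\omega\le\mu Q_{\mathbb I}$.

Write $s=s_r$ and $s'=s_{r+1}$. Given $v,v'$ as in (7), use (1) to choose $\omega=\mathbb I+\Delta\in\Omega$ with $\Delta(Cv-C'v')=v'-v$. Set

$$
w=R(s)Gv\ne0,\qquad w'=R(s')Gv',\qquad y=\frac{w-w'}{s'-s}.
$$

Then

$$
(s'\mathbb I-F_\omega)(w-w')=(s'-s)w+G(v-v')+G\Delta(Cv-C'v')=(s'-s)w .
$$

Thus $(s'\mathbb I-F_\omega)y=w$ and $(s\mathbb I-F_\omega)y=w'$. Lemma 6 gives $w^\top Q_{\mathbb I}w'>0$. Take $\Pi=G^\top R(s)^\top Q_{\mathbb I}R(s')G$. $\square$

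The switching of $B_p$ accounts for the first step.

**Lemma 8.** If $\tau\le1/2$, then $\|\mathbb I-C(s_1)\|_\infty<2/\ell$.

*Proof.* Write $s=s_1$, so $s\ge3$ by (6). If the claim fails, there is $w$ with $\|w\|_\infty=1$ such that $x=(\mathbb I-C(s))w$ has $\|x\|_\infty\ge2/\ell$. Note that $w=(\mathbb I+L(s))x$. For $i=1,2$, define

$$
\eta_i=(-1)^ix,\qquad x_i=\frac{sx+B_i\eta_i}{s+1},\qquad z_i=-(s\mathbb I-F)^{-1}G\eta_i .
$$

Then $x_1=\frac{s-1}{s+1}x$ and $x_2=\frac{s+3}{s+1}x$, so $\|x_i\|_\infty\ge1/\ell$. By (1), there are $\theta_i\in\Theta$ with $\theta_i^\top x_i=(-1)^iw$. It follows that $Hz_i+\theta_i^\top x_i=\eta_i$. With $y_i=(x_i,z_i)$ and $\bar x=(x,0)$,

$$
(s\mathbb I-\bar A_i(\theta_i,\mathbb I))y_i=s\bar x,\qquad -\bar A_i(\theta_i,\mathbb I)y_i=s(\bar x-y_i).
$$

Lemma 6, with $r=0$ and $P_*=\bar P_1(\mathbb I)$, gives $\bar x^\top P_*(\bar x-y_i)>0$ for both $i$. This contradicts $y_1+y_2=2\bar x$. $\square$

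It remains to relate the real samples to the crossover frequency. The function $\psi(c)=\operatorname{Re}\arcsin(\delta c)$ is harmonic on the slit plane $\mathbb C\setminus\{c\in\mathbb R:|c|\ge1/\delta\}$, where $|\psi|<\pi/2$.

**Lemma 9.** For real $s>0$, every eigenvalue and every diagonal entry $c$ of $C(s)$ satisfies

$$
\psi(c)\le\arcsin(\delta/2)+\arctan(\nu_c/s).
$$

*Proof.* Apply (5) with $\Delta$ a multiple of $\mathbb I$ or of $e_je_j^\top$. It shows that these numbers lie in the slit plane throughout $\operatorname{Re}s\ge0$.

Suppose one of them has real part $1/2$ at $s=\mathrm i\nu$. Then $\zeta=1-1/c$ has modulus one. Take $\Lambda=\zeta\mathbb I$ for an eigenvalue, or $\Lambda=\mathbb I+(\zeta-1)e_je_j^\top$ for a diagonal entry. The matrix

$$
\mathbb I+L\Lambda=(\mathbb I+L)\big(\mathbb I+C(\Lambda-\mathbb I)\big)
$$

is then singular, so $|\nu|\le\nu_c$. Since $C(\mathrm i\nu)\to0$ as $|\nu|\to\infty$, continuity gives $\operatorname{Re}c<1/2$ for $|\nu|>\nu_c$. The formula $\operatorname{Re}\sin(a+\mathrm ib)=\sin a\cosh b$ then gives $\psi(c)\le\arcsin(\delta/2)$ at these frequencies.

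Each $\psi(C_{jj}(s))$ is harmonic. By Vesentini (1968), the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to $\exp\arcsin(\delta C(s))$, this shows that the maximum of $\psi$ over the eigenvalues of $C(s)$ is subharmonic. All these functions are bounded and continuous on the closed half-plane, so they are dominated by their Poisson integrals. The segment $|\nu|\le\nu_c$ has harmonic measure $\frac2\pi\arctan(\nu_c/s)$ at $s$, and $\psi<\pi/2$ there. $\square$

**Theorem 10.**

(a) For every plant satisfying Assumption 1, there is $\beta>0$ such that

$$
\nu_{\rm LMI}(\tau)\le\beta\tau^{-2m},\qquad \nu_{\rm stab}(\tau)\le\beta\tau^{-1}\qquad(0<\tau\le1).
$$

(b) For every $m\ge1$, there is $\delta_m<1$ with the following property. If $\delta\in[\delta_m,1)$ and $0<\tau\le1/2$, every filter certified for $\Sigma(m,\delta)$ and $\tau$ has

$$
\nu_c>\tau^{-2m}-1 .
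$$

(c) For every $\Sigma(m,\delta)$ and $0<\tau\le1/6$, we have $\nu_{\rm stab}(\tau)\ge\pi/\tau$.

*Proof.* (a) The second bound is Proposition 3. For the first, take $D_0=\operatorname{diag}(k,k^2,\dots,k^m)$, for which $\nu_c\le k^m$. This filter has the form in Lemma 5, with scalar blocks, $z=u$, $W=\omega$ and $E=E'=\mathbb I$. Diagonal dominance makes all principal minors of $\omega$ positive. Gaussian elimination from the last row therefore gives continuous factors, with $D$ positive and diagonal.

(b) Suppose not. Then there are $\delta^{(n)}\to1$, dwell times at most $1/2$, and certified filters with $\nu_c\le s_m$, by (6). Let $C_r^{(n)}$ be the sample $C(s_r)$ of the $n$th filter, for $1\le r\le m$. These matrices are bounded, so along a subsequence $C_r^{(n)}\to C_r$.

Lemma 8 gives $C_1=\mathbb I$. By Lemma 9, the eigenvalues of $C_m^{(n)}$ satisfy $\psi\le\pi/6+\pi/4<\pi/2$. Since $\operatorname{Re}\arcsin w\to\pi/2$ as $w\to1$, the matrix $\mathbb I-C_m$ is invertible. For $m=1$ this is already a contradiction. For $m\ge2$, the dimension of $\ker(\mathbb I-C_r)$ falls from $m$ to $0$ in $m-1$ steps. Some consecutive pair $C=C_r$, $C'=C_{r+1}$ therefore satisfies

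$$
\dim\ker(\mathbb I-C)\ge\dim\ker(\mathbb I-C')+2 .
$$

Consequently $\ker(\mathbb I-C)\cap\operatorname{range}(\mathbb I-C')$ contains a plane $\mathcal V$. Choose a linear map $T:\mathcal V\to\mathbb R^m$ with $(\mathbb I-C')Tw=w$.

The unit ball of $\|\cdot\|_\infty$ in $\mathcal V$ is a polygon. Fix an edge, and let $f$ be the linear functional on $\mathcal V$ that equals one on it. Take $v$ in the relative interior of the edge, and $w\in\mathcal V$ with $f(w)>0$. For $v'=hTw$ with $h>0$,

$$
Cv-C'v'=v-v'+hw .
$$

For small $h$, any signed coordinate that attains $\|v-v'\|_\infty$ also attains $\|v\|_\infty=1$. On $\mathcal V$, this signed coordinate is at most one on the polygon and equals one at $v$, so it coincides with $f$. Hence

$$
\|Cv-C'v'\|_\infty\ge\|v-v'\|_\infty+hf(w)>\|v-v'\|_\infty .
$$

The inequality is strict, so $(v,v')$ satisfies the premise of (7) for the $n$th filter when $n$ is large. If $\Pi_n$ is the corresponding matrix, then $v^\top\Pi_nTw>0$ for large $n$.

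In particular, the bilinear forms $(v,w)\mapsto v^\top\Pi_nTw$ on $\mathcal V\times\mathcal V$ are eventually nonzero. Normalize them and pass to a subsequential limit $\mathcal B\ne0$. For every edge and every $v$ in its relative interior, $\mathcal B(v,w)\ge0$ whenever $f(w)>0$. Thus $\mathcal B(v,\cdot)$ is a multiple of $f$. Such points $v$ span $\mathcal V$, so this holds for all $v\in\mathcal V$. Two nonparallel edges have independent functionals, which forces $\mathcal B=0$. This contradiction proves (b).

(c) Let $\nu=\pi/\tau$ and suppose $\nu_c<\nu$. Then all eigenvalues of $L(\mathrm i\nu)$ have modulus below one. Otherwise an eigenvalue would reach the unit circle at some frequency at least $\nu$, and a scalar $\Lambda$ would give $\nu_c\ge\nu$.

Choose an eigenvector $v$ of $L(\mathrm i\nu)$ with $\|v\|_\infty=v_j=1$ for some $j$. Put $\eta(t)=\operatorname{Re}(ve^{\mathrm i\nu t})$. The sinusoidal solution of $\dot z=Fz-G\eta$ satisfies $\|\eta-u\|_\infty\le2$.

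Use mode 2 when $\cos\nu t>0$ and mode 1 otherwise. This signal has dwell time $\tau$. Let $x$ be the periodic solution of $\dot x=-x+B_p\eta$. The forcing of $x_j$ has mean $2/\pi$. A primitive $\Phi$ of its zero-mean part has oscillation at most $6/\nu\le1/\pi$, and

$$
x_j(t)-\frac2\pi=\int_0^\infty e^{-t'}\big(\Phi(t)-\Phi(t-t')\big)\,dt' .
$$

So $x_j\ge1/\pi$. The Lipschitz function $\theta^\top(t)=(\eta-u)e_j^\top/x_j$ has $\|\theta^\top\|_\infty\le2\pi<\ell$. With this $\theta$ and $\omega=\mathbb I$ in both modes, $(x,z)$ is a nonzero periodic solution of (2). The filter is therefore not stabilizing. $\square$

The threshold $\delta_m$ comes from compactness and is not explicit. The next theorem, proved in Appendices A and B, gives explicit exponents for every $\delta$.

**Theorem 11.** Let $m\ge1$, $0<\delta<1$ and $\kappa=\ln\frac{1-\delta/2}{1-\delta}$. There are $\beta,\beta'>0$, depending only on $m$ and $\delta$, such that $\Sigma(m,\delta)$ satisfies

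$$
\beta'\Big(\tau^{-(\kappa\sqrt m-\kappa-\frac32\kappa^2-2)}-1\Big)\le\nu_{\rm LMI}(\tau)\le\beta\,\tau^{-(\kappa\sqrt m+2)}
\qquad(0<\tau\le1).
$$

**Remark 12.** Lemmas 8 and 9 do not compare different gains, so they also hold for the test as printed in SZH. For $\tau\le1/2$, they give $C_{jj}(s_1)>5/7$ and $\delta(C_{jj}(s_1)-\frac12)\le\nu_c/s_1$. That version therefore still forces $\nu_c\ge\frac\delta5(\tau^{-2}-1)$ on every $\Sigma(m,\delta)$.

Taken together, the results show that additional filter dynamics cannot lower the worst-case exponent $2m$ of the test. Replacing the quadratic function by the one in Proposition 3 lowers it to one, which is optimal.

## 4. Illustrative Results

For the benchmark, Proposition 3 can be made explicit. Use $V_i=\max\{\|\xi_i\|_\infty,\gamma\|u\|_\infty\}$ with $\gamma=(1-\delta)^2/28$. If $k\gamma\ge6$, the same calculation gives a decay rate of at least $1/2$ and a jump factor of at most $1+2/(k\gamma)$. Hence, for $\tau\le1$, the first-order filter with

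$$
k=\frac{168}{(1-\delta)^2\,\tau}
$$

is stabilizing for every number of inputs. Its loop has a delay margin proportional to $\tau$.

With three inputs, as for elevator, aileron and rudder, take $\delta\ge\delta_3$ and $\tau\le1/2$. Every certified filter loop then has a delay margin below $2\pi\tau^6/(1-\tau^6)$. With a 50% gain error, Theorem 11 places the exponent between $0.405\sqrt m-2.66$ and $0.406\sqrt m+2$.

These are worst-case statements. A particular plant may pass the test with a slow filter, as the single-input aircraft model in SZH does.

## 5. Conclusion

The bandwidth cost of the quadratic dwell-time test has been determined for switching $\mathcal L_1$ reference systems under Assumption 1. Over all time-invariant $\mathcal L_1$ filters, the worst-case crossover frequency is of order $\tau^{-2m}$ for passing the test and of order $\tau^{-1}$ for stability. A Lyapunov function built from the maximum norm attains the smaller order and still supports the adaptive performance bound. Whether polynomial Lyapunov functions of fixed degree also need an exponent that grows with $m$ remains open.

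## Appendix A. Lower Bound in Theorem 11

For real $c$, let $\bar c$ be the nearest point of $[\frac12,1]$, and set

$$
\varphi(c)=\ln\frac{1-\delta/2}{1-\delta\bar c}\in[0,\kappa].
$$

We claim that consecutive samples $C=C(s_r)$ and $C'=C(s_{r+1})$ of a certified filter satisfy

$$
\sum_j\varphi(C_{jj})-\sum_j\varphi(C'_{jj})\le d,\qquad d=2\sqrt m+2+3\kappa. \tag{8}
$$

Taking $v'=v$ in (7) shows that $\Pi_s=(\Pi+\Pi^\top)/2>0$. Define

$$
X=\Pi_s^{-1/2}\Pi,\qquad Y=(C-C')\Pi_s^{-1/2},\qquad M=C'+\tfrac12YX,
$$

and let $y_j^\top$ be row $j$ of $Y$. Write $\Pi_s^{-1/2}\Pi\,\Pi_s^{-1/2}=\mathbb I+S$, where $S$ is skew-symmetric. Then $C-C'=Y(\mathbb I+S)^{-1}X$, so

$$
C'=M-\tfrac12YX,\qquad C=M+\tfrac12Y(\mathbb I-S)(\mathbb I+S)^{-1}X .
$$

The matrix $(\mathbb I-S)(\mathbb I+S)^{-1}$ is orthogonal. Hence

$$
|C_{jj}-M_{jj}|\le\tfrac12\|y_j\|\,\|Xe_j\|,\qquad |C'_{jj}-M_{jj}|\le\tfrac12\|y_j\|\,\|Xe_j\|. \tag{9}
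$$

Fix $j$ and $\varepsilon\in[-1,1]^m$. For $v\ne0$, put

$$
t=\frac{((C-C')v)_j}{1/\delta-(C'\varepsilon)_j},\qquad v'=v-t\varepsilon .
$$

The denominator is positive because $\|C'\|_\infty<1/\delta$. Since $(Cv-C'v')_j=t/\delta$, condition (7) applies. With $w=\Pi_s^{1/2}v$, it reads

$$
(y_j^\top w)(w^\top X\varepsilon)<\big(1/\delta-(C'\varepsilon)_j\big)\|w\|^2 .
$$

The number $\frac12(\|y_j\|\|X\varepsilon\|+y_j^\top X\varepsilon)$ is either zero or the maximum of the left side over unit vectors $w$. In both cases,

$$
\tfrac12\|y_j\|\,\|X\varepsilon\|\le1/\delta-(M\varepsilon)_j. \tag{10}
$$

Let $p_j=\|Xe_j\|^2/\|X\|_F^2$, so that $\sum_jp_j=1$. Averaging over signs shows that some $\varepsilon'$, with $\varepsilon'_j=0$ and all other entries $\pm1$, has $\|X\varepsilon'\|^2\ge(1-p_j)\|X\|_F^2$. Average (10) over $\varepsilon=e_j\pm\varepsilon'$ and use the triangle inequality:

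$$
\tfrac12\|y_j\|\sqrt{1-p_j}\,\|X\|_F\le g_j:=1/\delta-M_{jj}.
$$

Suppose $p_j\le1/4$, and put $\rho=\sqrt{p_j/(1-p_j)}$. By (9), the positive numbers $1/\delta-C_{jj}$ and $1/\delta-C'_{jj}$ both lie in $[(1-\rho)g_j,(1+\rho)g_j]$. Clipping does not increase distances in the variable $\ln(1-\delta c)$. Therefore

$$
\varphi(C_{jj})-\varphi(C'_{jj})\le\ln\frac{1+\rho}{1-\rho}\le2\rho+\rho^3\le2\sqrt{p_j}+2p_j .
$$

Here we used $\rho^2\le1/3$, $\rho\le\sqrt{p_j}(1+p_j)$ and $\rho^3\le2p_j^{3/2}$. At most three indices have $p_j>1/4$, and each contributes at most $\kappa$. Since $\sum_j\sqrt{p_j}\le\sqrt m$, summation proves (8).

Now take $r=\lceil m\kappa/d\rceil-1$. Then $rd<m\kappa$, and

$$
2r\ge\frac{2m\kappa}d-2\ge\kappa\sqrt m-\kappa-\tfrac32\kappa^2-2 .
$$

If $r=0$, the asserted lower bound is nonpositive. Otherwise, $C(0)=\mathbb I$ and (8) give

$$
\sum_j\varphi(C_{jj}(s_r))\ge m\kappa-rd>0 .
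$$

Some $j$ therefore has $C_{jj}(s_r)\ge\frac12+\beta_0$, where $\beta_0>0$ depends only on $m$ and $\delta$. The derivative of $\arcsin$ is at least one on $(-1,1)$, so Lemma 9 and (6) yield

$$
\nu_c\ge\delta\beta_0s_r\ge\delta\beta_0(\tau^{-2r}-1). \qquad\square
$$

## Appendix B. Upper Bound in Theorem 11

Define levels $1=c_0>c_1>\dots>c_N=0$ by

$$
1-\delta c_a=\min\{1,\ (1-\delta)e^{2a/\sqrt m}\},
$$

stopping at the first zero. Put $\pi_a=c_{a-1}-c_a$, and consider the filter

$$
\dot z_a=-k^a(z_a-u+\eta),\qquad u=\sum_{a=1}^N\pi_az_a,\qquad z_a\in\mathbb R^m,\quad k>1 .
$$

Its transfer functions are $C(s)=c(s)\mathbb I$ and $D_0(s)=(1/h(s)-s)\mathbb I$, where

$$
c(s)=\sum_a\frac{\pi_ak^a}{s+k^a},\qquad h(s)=\sum_a\frac{\pi_a}{s+k^a}.
$$

The $N-1$ zeros of $h$ interlace its poles, so $D_0$ is stable. It is proper because $\sum_a\pi_a=1$. The loop $L=\frac c{1-c}\mathbb I$ has degree $Nm$. This realization and the one in (2) are therefore both minimal, and hence similar.

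With $\omega=\mathbb I+\Delta$, we have $\dot z_a=-k^ag_a$, where

$$
g_a=z_a+\Delta u+\theta^\top x,\qquad \sum_a\pi_ag_a=\eta .
$$

This is the form in Lemma 5, with blocks $W_{aa}=\mathbb I+\pi_a\Delta$ and $W_{ab}=\pi_b\Delta$ for $a\ne b$.

Apply block elimination from the last row. To find pivot $a$, set $\theta=0$, $z_b=0$ for $b<a$, and $g_b=0$ for $b>a$. Then $u=\pi_a(\mathbb I+c_a\Delta)^{-1}z_a$, so the pivot is

$$
D_a=\mathbb I+\pi_a\Delta(\mathbb I+c_a\Delta)^{-1}.
$$

It satisfies

$$
\|D_a-\mathbb I\|_\infty\le\frac{\pi_a\delta}{1-\delta c_a}\le1-e^{-2/\sqrt m}<\frac2{1+\sqrt m}.
$$

For any matrix $J$ and vector $v$,

$$
|v^\top Jv|\le\|J\|_\infty\|v\|_1\|v\|_\infty\le\tfrac{1+\sqrt m}2\|J\|_\infty\|v\|^2 .
$$

Thus $D_a+D_a^\top>0$, and the factors are continuous on $\Omega$. Lemma 5 certifies the filter with $k$ a constant multiple of $\tau^{-2}$.

Finally, let $r=\lfloor\kappa\sqrt m/2\rfloor+1$. Then $r\le N$ and $c_r<1/2$. Since $|c(\mathrm i\nu)|\le c_r+k^r/\nu$, we have $|c(\mathrm i\nu)|<1/2$, and hence $\|L(\mathrm i\nu)\|<1$, whenever $\nu>k^r/(\frac12-c_r)$. Therefore $\nu_c=O(\tau^{-2r})$, with $2r\le\kappa\sqrt m+2$. $\square$
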